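# NysReg-Gradient with a Vanishing Regularizer: Sharp Linear Rates, and Why More Hessian Columns Can Be Slower

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NysReg-gradient method combines a rank-$m$ Nyström approximation of a $d\times d$ Hessian with a regularizer proportional to a power of the gradient norm. On a strongly convex problem the regularizer vanishes while the approximation error does not, so the preconditioner becomes singular. We ask how fast the method then converges, and whether reading more Hessian columns helps. We prove that it converges linearly. For $m\le d/2$ uniformly sampled columns and condition number $\kappa$, a constant-factor decrease takes $O(\kappa+\frac md\kappa^3)$ iterations in general and $O(\kappa+\frac md\kappa^2)$ on quadratics. Both bounds are attained when their second term dominates. The worst case therefore gets worse in proportion to the number of columns read. Gaussian sketches behave differently. We prove a randomized Kantorovich inequality, uniform in the regularizer, which gives them an $O(\kappa)$ bound on quadratics and near the minimizer.

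## 1 Introduction

Low-rank Hessian approximations make second-order information affordable in high dimension. We study their use for the problem

$$\min_{w\in\mathbb R^d} f(w),\tag{1}$$

where $f$ is smooth and strongly convex. The NysReg-gradient method of Anonymous (n.d.), abbreviated NGD, iterates

$$w_{t+1}=w_t-\eta_t(N_t+\rho_tI)^{-1}g_t,\qquad g_t=\nabla f(w_t),\qquad \rho_t=c_1\|g_t\|^\gamma .\tag{2}$$

Here $N_t$ is a fresh rank-$m$ Nyström approximation of $H_t=\nabla^2f(w_t)$, and $\eta_t$ comes from Armijo's rule.

With an exact Hessian, letting $\rho_t\to0$ recovers Newton's method. With $N_t$, the rescaled inverse $\rho_t(N_t+\rho_tI)^{-1}$ instead approaches the projector onto $\ker N_t$. In the limit, NGD moves only in directions along which its model has no curvature. What is its rate in this regime, and how does the rate depend on the sketch?

### 1.1 Background and contributions

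Anonymous (n.d.) states NGD with uniformly sampled columns and analyzes its convergence with a Gaussian sketch. Theorem 3 of that paper gives a contraction factor $1-\Theta(\rho_t)$ for small $\rho_t$. This tends to one, so it yields only a sublinear rate. Theorem 5 there gives an $O(\epsilon^{-2})$ bound for reaching $\|g_t\|\le\epsilon$. Related Nyström methods appear in Singh et al. (2021) and Tankaria (2024).

Other analyses keep the preconditioner away from singularity. Frangella et al. (2023a,b) use a shift that does not vanish. Doikov et al. (2024) and Duan & Lyu (2025) add a shift that covers the discarded curvature. Semenov et al. (2025) adapt the regularizer to the Hessian error. These methods can be very fast when the approximation is accurate, but their guarantees do not extend uniformly to $\rho_t/\|H_t-N_t\|\to0$.

Balabanov et al. (2025) build preconditioners from the same projector onto $\ker N_t$ and bound their condition numbers for a suitably chosen scale. Subedi et al. (2026) study the angle between the Newton direction and sketched subspace directions. Expected random projections are analyzed by Dereziński et al. (2020) and Dereziński & Rebrova (2024). The sign-symmetry and leave-one-out devices used below are standard in that literature.

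**Contributions:** To our knowledge, the following results are new.

- NGD converges linearly for every $m<d$ and every $\gamma>0$ (Theorem 1).
- A Gaussian Nyström direction satisfies a Kantorovich inequality in expectation, however small the regularizer is (Theorem 2). This gives the local rate in Theorem 3.
- Column sampling can need order $\frac md\kappa^2\log\frac1\epsilon$ iterations on quadratics, under any monotone line search (Theorem 4). A Gaussian analysis therefore cannot be transferred to column sampling.
- On general objectives, the order $\frac md\kappa^3\log\frac1\epsilon$ is attained, already for $d=2$ (Theorem 5).

Table 1: Iterations per constant-factor decrease, for $\theta=m/d\le1/2$.

| Objective | Uniform columns | Gaussian sketch |
|---|---|---|
| Smooth, strongly convex | $O(\kappa+\theta\kappa^3)$, attained if $\theta\kappa^2\ge C$ | $O(\kappa+\theta\kappa^3)$ |
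| Quadratic, or near the minimizer | $O(\kappa+\theta\kappa^2)$, attained if $\theta\kappa\ge C$ | $O(\kappa)$ |

## 2 Nyström approximation and its properties

Throughout, $1\le m<d$, $\theta=m/d$, $a=m/(d-m)$ and $\|x\|_H^2=x^\top Hx$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. A *column sketch* $S\in\mathbb R^{d\times m}$ consists of a uniformly random set of $m$ distinct columns of $I$. A *Gaussian sketch* has independent standard normal entries.

**Definition 1.** For $H\succ0$ and $S$ of full column rank, the Nyström approximation is $H\langle S\rangle=HS(S^\top HS)^{-1}S^\top H$. It is zero if $S$ has no columns.

It depends on $S$ only through its range, and

$$x^\top(H-H\langle S\rangle)x=\min_y\|x-Sy\|_H^2 .\tag{3}$$

For $N=H\langle S\rangle$ and $\rho>0$, put $M=\rho(N+\rho I)^{-1}$. Let $P$ be the orthogonal projector onto $\ker N=\operatorname{range}(HS)^\perp$.

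**Lemma 1.** *Let $H\succeq\lambda I\succ0$.*

*(i) $P\preceq M\preceq I$, $\;M\preceq P+(\rho/\lambda)I$, and $PM=P$.*

*(ii) With $D=(H+\rho I)^{-1}$, $K=H^2+\rho H$ and $R=K-K\langle S\rangle$, we have $M=\rho D+DRD$.*

*(iii) For either sketch, $\mathbb EP\succeq(I+aH^2/\lambda^2)^{-1}$.*

*Proof.* (i) The nonzero eigenvalues of $N$ are those of $(S^\top HS)^{-1}S^\top H^2S$, so they are at least $\lambda$. The claims follow by diagonalizing $N$.

(ii) The Woodbury identity gives $M=I-HS(S^\top KS)^{-1}S^\top H$. Since $DK=H$, this equals $I-HD+DRD$, and $I-HD=\rho D$.

(iii) Let $\Pi$ project orthogonally onto $\operatorname{range}(S)^\perp$. Then $\mathbb E\Pi=(1-\theta)I$, and so $\mathbb E\big[(\Pi/(1-\theta)-I)^2\big]=aI$. For fixed $x$, the vector $y=H^{-1}\Pi Hx/(1-\theta)$ lies in $\ker N$ and has mean $x$. It also satisfies $\mathbb E\|y-x\|^2\le a\|Hx\|^2/\lambda^2$. Hence, for every $g$,

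$$\mathbb E\|Pg\|^2\ge\mathbb E\big[2g^\top y-\|y\|^2\big]\ge2g^\top x-x^\top(I+aH^2/\lambda^2)x .$$

Maximize over $x$. □

Both lower bounds rest on the next lemma. A well-approximated direction is almost invisible to $P$.

**Lemma 2.** *Let $W_b=I_b+(\kappa-1)vv^\top$, where $\kappa\ge1$ and $v=\mathbf 1/\sqrt b$. If $P$ is formed from any $r\ge1$ columns of $W_b$, then $v^\top Pv\le b/(r\kappa^2)$.*

*Proof.* The chosen columns sum to $\kappa rb^{-1/2}v+y$, where $y\perp v$ and $\|y\|^2\le r$. Since $P$ annihilates this sum, $\|Pv\|\le\sqrt b\,\|y\|/(\kappa r)$. □

## 3 Algorithmic framework

**Algorithm 1** NGD (Anonymous, n.d.)

> Choose $w_0$, $c_1,\gamma>0$ and $\beta,\tau\in(0,1)$. For $t=0,1,\dots$, while $g_t\ne0$:
> 1. Draw $S_t$ independently of the past. Set $N_t=H_t\langle S_t\rangle$ and $\rho_t=c_1\|g_t\|^\gamma$.
> 2. Set $p_t=-(N_t+\rho_tI)^{-1}g_t$.
> 3. Take the largest $\eta_t\in\{1,\tau,\tau^2,\dots\}$ with $f(w_t+\eta_tp_t)\le f(w_t)+\beta\eta_tg_t^\top p_t$.
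> 4. Set $w_{t+1}=w_t+\eta_tp_t$.

**Assumption 1.** $f$ is twice continuously differentiable, $0\prec\lambda I\preceq\nabla^2f\preceq LI$, and $\rho_t\le L$ for all $t$.

The gradient is bounded on the initial level set, so the last condition can always be met by enlarging $L$. Let $w_*$ be the minimizer, and write

$$\kappa=L/\lambda,\qquad F_t=f(w_t)-f(w_*),\qquad\sigma=\beta\min\{1,2\tau(1-\beta)\}.$$

We write $\mathbb E_t$ for expectation over $S_t$ given the past. The update is $w_{t+1}=w_t-s_tq_t$, where $q_t=M_tg_t$ and $s_t=\eta_t/\rho_t$.

**Lemma 3.** *Suppose that $\Gamma\ge\rho_tg_t^\top q_t$ and that*

$$f(w_t-sq_t)\le f(w_t)-s\,g_t^\top q_t+s^2\Gamma/2\qquad\text{for }0\le s\le2g_t^\top q_t/\Gamma .$$

*Then $F_t-F_{t+1}\ge\sigma(g_t^\top q_t)^2/\Gamma$. In particular, under Assumption 1,*

$$F_t-F_{t+1}\ge\sigma\,g_t^\top M_tg_t/L .\tag{4}$$

*Proof.* Armijo's test holds for $s\le2(1-\beta)g_t^\top q_t/\Gamma$. The first trial is $s=1/\rho_t\ge g_t^\top q_t/\Gamma$. Thus $s_t\ge\min\{1,2\tau(1-\beta)\}\,g_t^\top q_t/\Gamma$, and the test gives the first claim. For (4), take $\Gamma=Lg_t^\top q_t$, which is at least $L\|q_t\|^2$ because $M_t^2\preceq M_t$. □

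## 4 Convergence analysis

### 4.1 Linear convergence

**Theorem 1.** *Under Assumption 1, for either sketch,*

$$\mathbb E_tF_{t+1}\le\Big(1-\frac{2\sigma}{\kappa+a\kappa^3}\Big)F_t .$$

*Proof.* Lemma 1 gives $\mathbb E_t\,g_t^\top M_tg_t\ge\|g_t\|^2/(1+a\kappa^2)$. Strong convexity gives $\|g_t\|^2\ge2\lambda F_t$. Insert both in (4). □

Since $F_t$ is nonincreasing, it follows that $F_t\to0$ almost surely.

### 4.2 The residual of a Gaussian sketch

In this subsection, $K\succeq\lambda^2I$ is diagonal, $S$ is Gaussian, $R=K-K\langle S\rangle$, and $\mu=\operatorname{tr}(R)/m$. With $\Pi$ as in Lemma 1, identity (3) gives $R\succeq\lambda^2\Pi$. Therefore

$$\mu\ge\lambda^2/a .\tag{5}$$

We show that the single random scale $\mu$ bounds the diagonal of $R$ from below and its columns from above.

**Lemma 4.** *For each $i$ we have $R_{ii}=K_{ii}\mu_i/(K_{ii}+\mu_i)$, where $\Pr(\mu_i\ge10^{-5}\mu)\ge15/16$.*

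*Proof.* Let $z$ be row $i$ of $S$. Multiply $S$ on the right by an orthogonal matrix depending only on $z$, so that this row becomes $(\|z\|,0,\dots,0)$. This preserves $R$. The other rows remain standard Gaussian and independent of $z$. Write them as $[x,S']$, with first column $x$.

Let $K'$ be $K$ without row and column $i$, and let $R'=K'-K'\langle S'\rangle$. By (3),

$$R_{ii}=\min_{y\in\mathbb R}\big\{K_{ii}(1-y\|z\|)^2+y^2x^\top R'x\big\}=\frac{K_{ii}\mu_i}{K_{ii}+\mu_i},\qquad \mu_i:=\frac{x^\top R'x}{\|z\|^2}.$$

For $j\neq i$, setting the first coefficient in (3) to zero gives $R_{jj}\le R'_{jj}$. Hence $m\mu\le\mu_i+\operatorname{tr}R'$, that is,

$$m\mu/\mu_i\le1+\|z\|^2/\xi,\qquad \xi:=x^\top R'x/\operatorname{tr}R' .$$

Given $S'$, the variable $\xi$ is a convex combination of independent $\chi_1^2$ variables. So $\mathbb Ee^{-u\xi}\le(1+2u)^{-1/2}$ for $u>0$. Taking $u=1/(2y)$ gives $\Pr(\xi\le y)\le\sqrt{ey}$.

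Thus each of the events $\xi\le1/(1024e)$ and $\|z\|^2\ge32m$ has probability at most $1/32$. Outside them, $m\mu/\mu_i\le10^5m$. □

**Lemma 5.** *Fix weights $\omega_i\ge0$, not all zero, and put*

$$Y=\sum_i\omega_i\|Re_i\|^2,\qquad V=\sum_i\omega_i\big(1+\sqrt{R_{ii}}/\lambda\big)^2 .$$

*Then $\mathbb E\big[Y/(\mu^2V)\big]\le9a$.*

*Proof.* We add one random direction to the sketch and estimate its coefficient in two ways. Let $n=d-m$ and $\mathcal S=\operatorname{range}(S)$. Let $u$ be a uniform unit vector in $\mathcal S^\perp$, and let $\mathcal S_+=\mathcal S\oplus\mathbb Ru$. Let $\pi_i$ be the point of $\mathcal S_+$ closest to $e_i$ in $\|\cdot\|_K$.

First condition on $\mathcal S_+$. This fixes every $\pi_i$, and by rotational invariance $u$ is uniform on the unit sphere of $\mathcal S_+$. Moreover, $\lambda^2\|e_i-\pi_i\|^2\le\|e_i-\pi_i\|_K^2\le R_{ii}$, so $\sum_i\omega_i\|\pi_i\|^2\le V$. With the convention $0/0=0$,

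$$\mathbb E\,\frac{\sum_i\omega_i(u^\top\pi_i)^2}{V}\le\mathbb E\,\frac{\sum_i\omega_i(u^\top\pi_i)^2}{\sum_i\omega_i\|\pi_i\|^2}\le\frac1{m+1}.\tag{6}$$

Next condition on $\mathcal S$, which fixes $R$ and $V$. By (3), the coefficient $u^\top\pi_i$ minimizes $\phi\mapsto(e_i-\phi u)^\top R(e_i-\phi u)$. So it equals $u^\top y/u^\top Ru$, where $y=Re_i\in\mathcal S^\perp$. The moments of the uniform distribution on the sphere give

$$\mathbb E_u(u^\top y)^2=\frac{\|y\|^2}n,\qquad\mathbb E_u\big[(u^\top y)^2u^\top Ru\big]=\frac{\|y\|^2\operatorname{tr}R+2y^\top Ry}{n(n+2)}\le\frac{3m\mu\|y\|^2}{n^2}.$$

For $y\neq0$, Hölder's inequality now yields

$$\mathbb E_u\frac{(u^\top y)^2}{(u^\top Ru)^2}\ge\frac{\big(\mathbb E_u(u^\top y)^2\big)^3}{\big(\mathbb E_u[(u^\top y)^2u^\top Ru]\big)^2}\ge\frac{n\|y\|^2}{9m^2\mu^2}.$$

Substituting in (6) gives $\mathbb E[Y/(\mu^2V)]\le9m^2/(n(m+1))\le9a$. □

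### 4.3 Bound on the angle between NysReg-gradient's and Newton's direction

For $g\ne0$, define

$$\Psi(g)=\frac{(g^\top Mg)^2}{\|Mg\|_H^2+\rho\,g^\top Mg}.$$

The ratio $\Psi(g)/g^\top H^{-1}g$ is a lower bound on the squared cosine between $Mg$ and $H^{-1}g$ in the $H$-inner product. For the gradient itself, the classical Kantorovich inequality gives the sharp lower bound $4\kappa/(1+\kappa)^2$ on this squared cosine.

**Theorem 2.** *Let $\lambda I\preceq H\preceq LI$, $0<\rho\le L$ and $g\ne0$. Then*

$$\mathbb E\Psi(g)\ge\frac{c\,g^\top H^{-1}g}{\Lambda(\kappa)},\qquad\Lambda(\kappa)=\begin{cases}\kappa+a\kappa^2&\text{for a column sketch,}\\ \kappa+a\kappa&\text{for a Gaussian sketch.}\end{cases}$$

*Proof.* Since $\|Mg\|_H^2\le Lg^\top Mg$, we have $\Psi(g)\ge g^\top Pg/(2L)$. For $h\in[\lambda,L]$ we have $h/(1+ah^2/\lambda^2)\ge\lambda/(1+a\kappa)$. The column case now follows from Lemma 1(iii).

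In the Gaussian case, rotational invariance lets us assume $H=\operatorname{diag}(h_i)$. Take $D,K,R$ from Lemma 1(ii). Use the notation of Section 4.2 with $\omega_i=g_i^2/(h_i+\rho)^2$.

*Step 1: curvature along the direction.* The matrix $K^{-1/2}RK^{-1/2}$ is a projector and $D^2\preceq K^{-1}$. Hence, for every $x$,

$$\|DRDx\|^2\le x^\top DRDx\le x^\top Mx .$$

Since $\|HD\|\le1$, we also have $\|\rho Dx\|_H^2\le\rho\,x^\top Mx$ and $\|DRDx\|_H^2\le\|DRDx\|\,\|RDx\|$. Therefore

$$\|Mx\|_H^2\le2\rho\,x^\top Mx+2\sqrt{x^\top Mx}\,\|RDx\| .\tag{7}$$

*Step 2: averaging over signs.* Let $\Sigma$ be a diagonal matrix of independent uniform signs, and let $x=\Sigma g$. Replacing $S$ by $\Sigma S$ preserves its law and replaces $M$ by $\Sigma M\Sigma$. So $\mathbb E\Psi(g)=\mathbb E\Psi(x)$. Put

$$A=\mathbb E_\Sigma\,x^\top Mx=\sum_ig_i^2M_{ii},\qquad\bar\Gamma=\mathbb E_\Sigma\big[\|Mx\|_H^2+\rho\,x^\top Mx\big].$$

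Note that $\mathbb E_\Sigma\|RDx\|^2=Y$. The Cauchy–Schwarz inequality and (7) give

$$\mathbb E\Psi(g)\ge\mathbb E\big[A^2/\bar\Gamma\big],\qquad\bar\Gamma\le\min\big\{2LA,\ 3\rho A+2\sqrt{AY}\big\}.\tag{8}$$

*Step 3: a good event.* Let $J=\{i:\mu_i\ge10^{-5}\mu\}$. By Lemmas 4 and 5 and Markov's inequality, the three inequalities

$$\sum_{i\in J}\frac{g_i^2}{h_i}\ge\frac12g^\top H^{-1}g,\qquad\sum_{i\in J}\omega_i\ge\frac12\sum_i\omega_i,\qquad Y\le36a\mu^2V$$

fail with probabilities at most $1/8$, $1/8$ and $1/4$. So all three hold with probability at least $1/2$. We work on this event.

Lemmas 1(ii) and 4 give $h_iM_{ii}=h_i\nu_i/(h_i+\nu_i)$, where $\nu_i=\rho+\mu_i/h_i$. The first inequality therefore implies

$$A\ge c\,g^\top H^{-1}g\,\min\{\lambda,\ \rho+\mu/L\}.\tag{9}$$

Lemma 1(ii) also gives $A\ge\sum_i\omega_iR_{ii}$. By (5), $R_{ii}\ge c\lambda^2/(1+a)$ for $i\in J$. The second inequality thus implies

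$$V\le2\sum_i\omega_i+2A/\lambda^2\le C(1+a)A/\lambda^2 .$$

The third gives $Y\le C(1+a)^2\mu^2A/\lambda^2$. By (8),

$$\bar\Gamma\le C(1+a)A\min\{L,\ \rho+\mu/\lambda\}\le C(1+a)\kappa A\min\{\lambda,\ \rho+\mu/L\}.\tag{10}$$

The minimum in (10) cancels the one in (9). Hence $A^2/\bar\Gamma\ge c\,g^\top H^{-1}g/((1+a)\kappa)$ on the good event, and (8) finishes the argument. □

### 4.4 Local convergence

**Theorem 3.** *Suppose that Assumption 1 holds, and let $\kappa_*$ be the condition number of $\nabla^2f(w_*)$. There is $\epsilon_0>0$ such that, whenever $F_t\le\epsilon_0$,*

$$\mathbb E_tF_{t+1}\le\Big(1-\frac{c\,\sigma}{\Lambda(\kappa_*)}\Big)F_t .$$

*For quadratic $f$, this holds at every iteration with $\kappa$ in place of $\kappa_*$.*

*Proof.* Choose a ball around $w_*$ in which any two Hessians $H,H'$ satisfy $H'\preceq2H$. Put $\Gamma=2(\|q_t\|_{H_t}^2+\rho_tg_t^\top q_t)$. For $0\le s\le2g_t^\top q_t/\Gamma$ we have $\|sq_t\|_{H_t}\le\|g_t\|_{H_t^{-1}}$. So, when $F_t$ is small, all these points $w_t-sq_t$ lie in the ball.

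Lemma 3 then gives $F_t-F_{t+1}\ge\sigma\Psi(g_t)/2$. Since $\nabla^2f\succeq H_t/2$ on the ball, we also have $F_t\le g_t^\top H_t^{-1}g_t$. Finally, $H_t$ has condition number at most $4\kappa_*$, and $\rho_t\le\|H_t\|$ when $F_t$ is small. Apply Theorem 2.

For a quadratic, take the ball to be $\mathbb R^d$ and apply Theorem 2 with $\lambda$ and $L$. □

## 5 Complexity lower bounds

In this section $S_t$ is a column sketch, $\theta\le1/2$, and $\delta=1/(\theta\kappa^2)$. The parameters $c_1,\gamma,\beta,\tau$ are arbitrary. Both constructions start close enough to the minimizer that $\rho_t$ is already small. We often drop the index $t$ and mark the next iterate by $+$.

### 5.1 Quadratic objectives

**Theorem 4.** *Let $\theta\le1/2$ be rational, $\theta\kappa\ge C$ and $0<\epsilon<1$. There are integers $b,k_0\le(\kappa/\epsilon)^C$ with the following property. Let $k\ge k_0$ be such that $m=\theta kb$ is an integer, and let*

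$$f(w)=\tfrac12w^\top Hw,\qquad H=I_k\otimes W_b,\qquad d=kb.$$

*From a suitable $w_0\ne0$, with probability at least $0.9$,*

$$F_t\ge\epsilon F_0\qquad\text{for all }t\le c\,\theta\kappa^2\log(1/\epsilon).$$

*This holds for Armijo's rule and for every other step-size rule that does not increase $f$ or use future sketches.*

The proof uses two effects. A block containing a sampled column barely moves, by Lemma 2. The few blocks containing none keep the step size small.

*Proof.* Let $b$ be the least integer with $(1-\theta)^b\le\delta$. Then $(1-\theta)^b\ge\delta/2$ and $b\le1+\theta^{-1}\log(1/\delta)$. A large $C$ makes $1/\kappa$, $\delta$ and $\kappa\delta$ as small as needed below.

The matrices $M$ and $P$ are block diagonal, with blocks $M_j$ and $P_j$. Write $g=x+z$, where $Hx=\kappa x$ and $Hz=z$, and put $U=\|x\|^2$ and $Z=\|z\|^2$. Superscripts $(j)$ denote blocks of vectors.

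Choose $w_0$ so that every block of $g_0$ is $\alpha_0v$, with $\alpha_0>0$ and $c_1\|g_0\|^\gamma\le\delta/2$. Since $\|g_t\|^2\le2\kappa F_0=\|g_0\|^2$, we always have $\rho_t\le\delta/2$.

*Step 1: one sketch.* Let $r$ be the number of sampled columns in a given block. Call the block *missed* if $r=0$. For $k\ge4b$,

$$\delta\ge\Pr(r=0)=\prod_{i=0}^{b-1}\frac{d-m-i}{d-i}\ge(1-\theta)^b(1-2/k)^b\ge\delta/4 .$$

Vandermonde's identity gives $\mathbb E\frac1{r+1}\le\frac{d+1}{(m+1)(b+1)}\le\frac1{\theta b}$. By Lemma 2,

$$\mathbb E\,v^\top P_jv\le\delta+\frac{2b}{\kappa^2}\,\mathbb E\frac1{r+1}\le3\delta .$$

Consider the three sums over blocks

$$X_1=\sum_{j\text{ missed}}\|x^{(j)}\|^2,\qquad X_2=x^\top Px,\qquad X_3=z^\top Pz .$$

We have $\mathbb E_tX_1\ge\delta U/4$ and $\mathbb E_tX_2\le3\delta U$. Lemma 1(iii) gives $\mathbb E_tX_3\ge Z/2$.

In each sum, term $j$ lies in $[0,\|g^{(j)}\|^2]$ and is a nonincreasing function of the set sampled in block $j$. The membership indicators of a uniform $m$-subset are negatively associated: nonincreasing functions of disjoint groups of them have nonpositive covariance (Joag-Dev & Proschan, 1983). So each sum has conditional variance at most $\sum_j\|g^{(j)}\|^4$.

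Call the iteration *good* if all three sums are within $\delta U/8$ of their conditional means. By Chebyshev's inequality, the conditional probability that it is not good is at most

$$192\sum_j\|g^{(j)}\|^4\big/(\delta U)^2 .\tag{11}$$

*Step 2: good iterations preserve $Z\le16\delta U$.* This inequality holds initially. Suppose that it holds before a good iteration. By Lemma 1(i),

$$x^\top Mx\le4\delta U,\qquad x^\top Mx-z^\top Mz\le4\delta U-Z/2 .$$

It follows that $g^\top Mg\le36\delta U$ and $x^\top Mg\le12\delta U$.

On missed blocks $q^{(j)}=g^{(j)}$, so $\|q\|_H^2\ge\kappa X_1\ge\kappa\delta U/8$. Any step that does not increase $f$ therefore satisfies

$$0\le s\le2g^\top q/\|q\|_H^2\le576/\kappa\le1 .$$

Since $g_+=g-sHq$,

$$U_+\ge U-2s\kappa\,x^\top q\ge(1-24s\kappa\delta)U .\tag{12}$$

Using $s^2\|q\|^2\le s\,g^\top Mg$, we also get

$$Z_+\le Z-2s\,z^\top q+s\,g^\top q=Z+s\big(x^\top Mx-z^\top Mz\big)\le16\delta U(1-s/4).$$

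As $24\kappa\delta\le1/4$, this gives $Z_+\le16\delta U_+$. If the first $t$ iterations are good, (12) yields, for an absolute constant $C_1$,

$$U_t\ge k\alpha_0^2e^{-C_1\delta t},\qquad F_t\ge\frac{U_t}{2\kappa}\ge e^{-C_1\delta t}F_0 .\tag{13}$$

*Step 3: all iterations are good with high probability.* An iteration multiplies $W_b^{-1/2}g^{(j)}$ by $I-sW_b^{1/2}M_jW_b^{1/2}$. For $0\le s\le576/\kappa$, this matrix has norm at most $576$. If block $j$ is not missed, its norm is at most one, because Lemmas 1(i) and 2 give

$$s\|W_b^{1/2}M_jW_b^{1/2}\|\le s(1+\kappa v^\top M_jv)\le576\big(\kappa^{-1}+b\kappa^{-2}+\delta\big)\le2 .$$

The last step uses $b\kappa^{-2}\le\kappa^{-2}+\delta\log(1/\delta)$.

Let $n_j$ count the misses of block $j$ in the first $t$ iterations. If those iterations are good, then $\|g_t^{(j)}\|\le\alpha_0576^{n_j}$. By independence of the sketches, $\mathbb E\,576^{4n_j}\le\exp(576^4\delta t)$.

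Put $C_2=576^4+2C_1$. By (11) and (13), iteration $t$ is the first one that is not good with probability at most $192e^{C_2\delta t}/(\delta^2k)$. Take

$$T=\Big\lfloor\frac{\log(1/\epsilon)}{C_2\delta}\Big\rfloor,\qquad k_0=\max\Big\{4b,\Big\lceil\frac{1920\,T}{\epsilon\delta^2}\Big\rceil\Big\}.$$

The first $T$ iterations are then all good with probability at least $0.9$, and (13) gives the claim. □

**Remark 1.** On this instance, gradient descent and Gaussian NGD need $O(\kappa\log\frac1\epsilon)$ iterations. Randomized subspace Newton (Gower et al., 2019) decreases $f$ by at least $\|S^\top g\|^2/(2\kappa)$ per step, so it needs $O(\theta^{-1}\kappa\log\frac1\epsilon)$. For $\theta\gg\kappa^{-1/2}$ it therefore beats NGD, while reading only $m^2$ of the same $dm$ entries.

**Remark 2.** The slowdown comes from letting $\rho_t$ fall below $\lambda$. If $\rho_t\in[\lambda,L]$, then $M\succeq\rho D\succeq\frac\lambda2H^{-1}$. Inequality (4) then restores the $O(\kappa)$ bound on quadratics.

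### 5.2 General objectives

**Theorem 5.** *There is $C=C(\beta,\tau)$ with the following property. Let $1\le m\le d/2$, $\theta\kappa^2\ge C$ and $T\in\mathbb N$. There are a $C^\infty$ function $f$ with $\frac12I\preceq\nabla^2f\preceq2\kappa I$ and a point $w_0\neq w_*$ for which Algorithm 1 satisfies*

$$\mathbb EF_t\ge\Big(1-\frac C{\theta\kappa^3}\Big)^tF_0\qquad\text{for all }t\le T .$$

*Proof.* We first run NGD on a quadratic while supplying it with other matrices as Hessians. We then perturb the quadratic so that those matrices are its true Hessians at the iterates.

*Step 1: the supplied matrices.* Let $v=\mathbf 1/\sqrt d$. Call a symmetric matrix $B$ *admissible* if it and its projectors $P$ satisfy

$$\tfrac34I\prec B\prec\tfrac32\kappa I,\qquad v^\top Pv<2\delta\ \text{ for every column set},\qquad\mathbb EP\succ\tfrac13(I-vv^\top).$$

These conditions are open. The matrix $W_d$ satisfies them by Lemmas 1(iii) and 2.

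For a unit vector $g$, the map $B\mapsto B^{-1}g$ is open, being inversion followed by a surjective linear map. So some admissible $B$ makes every coordinate of $B^{-1}g$ nonzero. For that $B$ we have $g\notin\operatorname{range}(BS)$, and hence $Pg\ne0$, for every column set.

By compactness of the unit sphere, there is $\nu>0$ such that every $g\ne0$ has an admissible $B_g$ with $\|Pg\|\ge\nu\|g\|$ for every column set.

*Step 2: the model iteration.* Let $Q=\kappa I-(\kappa-1)vv^\top$. Run Algorithm 1 on $\frac12w^\top Qw$, with $B_{g_t}$ in place of $H_t$. Start from a multiple of $v$ so small that $\rho_t\le\min\{1,\nu\sqrt\delta/2\}$ throughout the initial level set.

Lemma 1(i) gives $\|q-Pg\|\le\sqrt\delta\|Pg\|$ and $\|Pg\|\le\|q\|$. Therefore, for $\delta\le1/18$,

$$|v^\top q|\le3\sqrt\delta\,\|q\|,\qquad\|q\|_Q^2\ge\kappa\|q\|^2/2 .\tag{14}$$

Write $g=\alpha v+z$ with $z\perp v$. Then $F=\alpha^2/2+G$, where $G=\|z\|^2/(2\kappa)$. Put $\Delta=F-F_+$ and $\zeta=36\delta/(\beta\kappa)$. No step gains more than exact line search, so (14) gives

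$$\Delta\le\frac{(g^\top q)^2}{2\|q\|_Q^2}\le\frac{(3\sqrt\delta|\alpha|+\|z\|)^2}{\kappa}\le\zeta F+4G .\tag{15}$$

Armijo's test and the identity $s\,g^\top q=\Delta+\frac12\|sq\|_Q^2$ give $\|sq\|_Q^2\le2\Delta/\beta$. Hence $(\alpha_+-\alpha)^2=(s\,v^\top q)^2\le\zeta\Delta$ by (14). Consequently,

$$G_+=G-\Delta+\tfrac12(\alpha^2-\alpha_+^2)\le G-\Delta+|\alpha|\sqrt{\zeta\Delta}\le G-\Delta/2+\zeta F .\tag{16}$$

The proof of (4) does not require the sketched matrix to be the Hessian. So (4) and admissibility give $\mathbb E_t\Delta\ge\sigma\|z\|^2/(3\kappa)=2\sigma G/3$. Taking expectations in (15) and (16),

$$\mathbb EF_+\ge(1-\zeta)\mathbb EF-4\,\mathbb EG,\qquad\mathbb EG_+\le(1-\sigma/3)\mathbb EG+\zeta\,\mathbb EF .$$

Suppose that $\mathbb EG\le(6\zeta/\sigma)\mathbb EF$, as holds initially. Then

$$\mathbb EF_+\ge(1-25\zeta/\sigma)\,\mathbb EF,\qquad\mathbb EG_+\le(6\zeta/\sigma)(1-\sigma/6)\,\mathbb EF .$$

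For large $C$ we have $25\zeta/\sigma\le\sigma/6$, so the supposition persists. Since $\zeta=36/(\beta\theta\kappa^3)$, the model iteration satisfies the claimed bound.

*Step 3: realizing the Hessians.* There are finitely many sequences of $T$ column sets. Hence the set $\mathcal W$ of nonzero iterates reachable by time $T$ is finite. Let $\mathcal W'$ consist of $\mathcal W$, the origin, and all line-search trial points in those runs. It is also finite. Let $r$ be less than half the smallest distance between distinct points of $\mathcal W'$.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Set $\chi(u)=\chi_0(\varepsilon\log(u/r))$ and $\chi(0)=1$. Then $|u\chi'(u)|+|u^2\chi''(u)|=O(\varepsilon)$ as $\varepsilon\to0$. Define

$$f(w)=\tfrac12w^\top Qw+\tfrac12\sum_{y\in\mathcal W}\chi(\|w-y\|)\,(w-y)^\top(B_{Qy}-Q)(w-y).$$

The summands have disjoint supports. On the support around $y$, the Hessian is $\chi B_{Qy}+(1-\chi)Q+O(\varepsilon\kappa)$. For small $\varepsilon$ it therefore lies between $\frac12I$ and $2\kappa I$.

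On $\mathcal W'$, the values and gradients of $f$ agree with those of the quadratic. In particular, $w_*=0$. At each $y\in\mathcal W$ the Hessian is $B_{Qy}$. So Algorithm 1 on $f$ reproduces the model iteration up to time $T$. □

## 6 Summary

NGD converges linearly even though its preconditioner becomes singular. With uniform columns, the worst-case iteration count contains the term $\frac md\kappa^2$ on quadratics and $\frac md\kappa^3$ in general, and neither term can be improved in the range where it dominates. With a Gaussian sketch and $m\le d/2$, the local guarantee has the same order as that of gradient descent, for every regularizer exponent.

These are worst-case statements with unoptimized constants, and they do not contradict good performance on particular data sets. The function in Theorem 5 depends on the horizon and has a rapidly varying Hessian. We have not determined whether the global cubic bound is sharp for Gaussian sketches.

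## References

Anonymous. NysReg-Gradient: Regularized Nyström-gradient for large-scale unconstrained optimization and its application. Manuscript under double-blind review, n.d.

O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747, 2025.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020.

M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM Journal on Mathematics of Data Science*, 2024.

N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. *ICML*, 2024.

D. Duan and H. Lyu. Regularized overestimated Newton. arXiv:2509.21684, 2025.

Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44(2):718–752, 2023a.

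Z. Frangella, P. Rathore, S. Zhao, and M. Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014, 2023b.

R. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: Randomized subspace Newton. *NeurIPS*, 2019.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295, 1983.

A. Semenov, M. Jaggi, and N. Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. arXiv:2506.13710, 2025.

D. Singh, H. Tankaria, and M. Yamada. Nys-Newton: Nyström-approximated curvature for stochastic optimization. arXiv:2110.08577, 2021.

N. Subedi, I. Snahoshchenko, and P. Zhao. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865, 2026.

H. Tankaria. *The utilization of second-order information for large-scale unconstrained optimization problems*. Doctoral thesis, Kyoto University, 2024.
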